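# Step Size Bounds for Langevin Dynamics: Uniformity in the Inverse Temperature up to Dimension Two and the Critical Exponent $(d-2)/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the step size $\eta$ of stochastic gradient Langevin dynamics (SGLD) must depend on the inverse temperature $\beta$ for smooth, dissipative, non-convex losses on $\mathbb R^d$. Suzuki bounded the generalization error uniformly in $\beta$. We show that the long-run error caused by the step size has such a bound if and only if $d\le2$. For $d\ge3$ and any $\delta>0$, we construct losses whose long-run excess loss is at least of order $\min\{1,\eta^2\beta^{(d-2)/2-\delta}\}$. We also prove upper bounds that involve no spectral gap. Their step size terms have order $\eta$ for $d\le2$ and $\eta^2\log^2(1/\eta)\,\beta^{(d-2)/2}$ for $d\ge4$. Hence the critical step size is $\beta^{-(d-2)/4+o(1)}$ for every $d\ge4$. For $d=3$, the exponent lies between $1/4$ and $1/3$.

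## 1. Introduction

A guarantee for an optimization algorithm should tell the user how to set its hyperparameters. An upper bound alone cannot separate the restrictions that the algorithm needs from those that only the proof needs. This paper separates them for the step size and the inverse temperature of SGLD.

Let $\ell(w;z)\ge0$ be the loss of a parameter $w\in\mathbb R^d$ on a data point $z$. For IID samples $z_1,\dots,z_n$, put $L(w)=\mathbb E[\ell(w;z_1)]$ and $L_n(w)=\frac1n\sum_i\ell(w;z_i)$. With independent standard normal vectors $\xi_k$ and a fixed initial value, SGLD is
$$X_{k+1}=X_k-\eta\nabla L_n(X_k)+\sqrt{2\eta/\beta}\,\xi_k.\tag{1.1}$$
We keep the name used in [10]. Since the gradient is exact, (1.1) is also called the unadjusted Langevin algorithm. For smooth dissipative losses, the result of [11], as quoted in [10], is
$$\mathbb E[L(X_k)]-\min L\le C_1\Big(\frac{e^{C_2\beta}}n+\sqrt\eta\,e^{C_2\beta}+\exp\Big\{C_2\beta-\frac{C_3k\eta}{e^{C_4\beta}}\Big\}+\frac{\log(\beta+1)}\beta\Big).\tag{1.2}$$

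The first two terms survive as $k\to\infty$ and explode with $\beta$. Suzuki [10] removed the explosion from the first by means of Rademacher complexity. In his analysis of simulated annealing, the second is controlled by a step size that is exponentially small in time, while $\beta$ grows like a triple logarithm. The step size terms in [8, 14, 16] also contain mixing constants that can be exponential in $\beta$. So does the recent bound of Naldi, Rando, Rosasco and Villa [6, Theorem 2.6]. Its step size term has order $\sqrt{d\eta\beta C_{\rm LS}}$, where $C_{\rm LS}$ is the log-Sobolev constant of the Gibbs measure. It is therefore natural to ask whether the second term can also be made uniform in $\beta$.

Our first main result, Theorem 2.2, says that it cannot when $d\ge3$. On an asymmetric periodic potential, discretization creates a force of order $\eta^2$. We place such a potential in a long self-similar valley with a slowly rising floor, and SGLD climbs the valley.

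Our second main result, Theorem 2.3, shows that this example is essentially the worst one when $d\ge4$. It also gives a uniform bound when $d\le2$.

Section 2 states the results, and Sections 3 and 4 prove them. The Appendix contains two constructions and the auxiliary estimates.

## 2. Main Result

Fix $0<m<M$ and $b,A,B>0$, and put $\alpha_0=(m,b,M,A,B,d)$. Let $\mathcal F$ be the set of nonnegative $F\in C^1(\mathbb R^d)$ with $F(0)\le B$ and $|\nabla F(0)|\le A$ that are

1. $(m,b)$-dissipative: $\langle\nabla F(w),w\rangle\ge m|w|^2-b$;
2. $M$-smooth: $|\nabla F(w)-\nabla F(w')|\le M|w-w'|$.

We work under the assumption of [10].

**Assumption 2.1.** $\ell(\cdot;z)\in\mathcal F$ for every $z$.

For small $\eta$, the chain (1.1) with $F\in\mathcal F$ in place of $L_n$ converges to a unique invariant law $\mu_F$ (Lemma A.4). The worst long-run excess loss is
$$\mathcal E(\eta,\beta)=\sup_{F\in\mathcal F}\Big(\int F\,d\mu_F-\min F\Big).$$
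Since $\ell$ may be independent of $z$, a lower bound on $\mathcal E$ applies to every sample size. The symbols $O_\alpha$ and $\Omega_\alpha$ hide positive constants that depend only on $\alpha$.

**Theorem 2.2.** *Let $d\ge3$ and $\delta>0$. There is $\eta_0=\eta_0(\alpha_0,\delta)>0$ such that, for $0<\eta\le\eta_0$ and $\beta\ge2$,*
$$\mathcal E(\eta,\beta)\ge\Omega_{\alpha_0,\delta}\Big(\min\Big\{1,\ \frac1\beta+\eta^2\beta^{\frac{d-2}2-\delta}\Big\}\Big).$$

For the second main result, define
$$\mathcal R_d(\eta,\beta)=\begin{cases}\eta,&d\le2,\\ \eta^{3/2}\beta^{1/2},&d=3,\\ \eta^2\log^2(1/\eta)\,\beta^{(d-2)/2},&d\ge4.\end{cases}$$

**Theorem 2.3.** *There is $\eta_0=\eta_0(\alpha_0)>0$ such that, for $0<\eta\le\eta_0$ and $\beta\ge2$,*
$$\mathcal E(\eta,\beta)\le O_{\alpha_0}\Big(\frac{\log\beta}\beta+\mathcal R_d(\eta,\beta)\Big).\tag{2.1}$$
*Moreover, under Assumption 2.1,*
$$\lim_{k\to\infty}\mathbb E[L(X_k)]-\min L\le O_{\alpha_0}\Big(\sqrt{\frac{\log(n+1)}n}+\frac{\log\beta}\beta+\mathcal R_d(\eta,\beta)\Big).\tag{2.2}$$

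The two theorems immediately give the following.

**Corollary 2.4.**

1. *$\lim_{\eta\to0}\limsup_{\beta\to\infty}\mathcal E(\eta,\beta)=0$ if and only if $d\le2$.*
2. *Let $d\ge4$ and $\beta\to\infty$. Then $\mathcal E(\beta^{-\gamma},\beta)$ tends to $0$ if $\gamma>(d-2)/4$, and stays bounded away from $0$ if $0<\gamma<(d-2)/4$.*
3. *For $d=3$, the same two conclusions hold for $\gamma>1/3$ and $0<\gamma<1/4$, respectively.*

The earlier work closest to Theorem 2.2 is that of Azizian, Iutzeler, Malick and Mertikopoulos [1]. They show that constant-step stochastic gradient descent concentrates on a ground state that need not minimize the loss. The irreversibility of the Euler scheme was quantified in [4], expansions in the step size go back to [12], and ratchets are classical [9]. Our valley adapts Whitney's function that is not constant on an arc of critical points [15]. The dividing dimension in Corollary 2.4 (1) is that of Sard's theorem for $C^{1,1}$ functions [2]. Section 3.3 uses a discrete form of the Fisher information estimate of Bogachev and Röckner [3].

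Theorem 2.3 is in the spirit of O'Cinneide's perturbation bound for finite chains [7], in which the number of states replaces the mixing time. Its proof adapts the level-set method for elliptic equations [13].

**Remark 2.5.** We do not determine the exponent for $d=3$, and we do not claim that the order $\eta$ is optimal for $d\le2$. The results concern fixed $\eta$ and $\beta$ as $k\to\infty$. The loss in Theorem 2.2 depends on $(\eta,\beta)$, which suffices to limit every bound whose constants depend only on $\alpha_0$.

In the proofs, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha_0$, and on $\delta$ in the lower bound. We write $\asymp$ for two-sided bounds, and $\eta$ is always sufficiently small. Laws are identified with their densities, and $\rho P(y)=\int\rho(x)P(x,y)\,dx$ for a transition density $P$. We fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

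## 3. Proof of Theorem 2.2

### 3.1. Construction of the loss

The loss $m|w|^2/2$ gives $\mathcal E\ge d/(2\beta)$. We may therefore assume that $\min\{1,\eta^2\beta^{(d-2)/2-\delta}\}$ exceeds any prescribed multiple of $1/\beta$. In particular, $\beta\ge\eta^{-4/d}$.

The chain for $\gamma\sigma^2F(\cdot/\sigma)$ with parameters $(\eta,\beta)$ is $\sigma$ times the chain for $F$ with parameters $(\gamma\eta,\gamma\sigma^2\beta)$. It is thus enough to construct, for a given $M'\ge1$, a loss with minimum $0$ that is $(M',C)$-dissipative and $(M'+C_0)$-smooth, where $C_0$ does not depend on $M'$. Taking $M'$ large, $\gamma=m/M'$ and $\sigma$ small then puts it in $\mathcal F$.

Fix $\nu\in(2,d)$ with $\nu>d-2\delta$, and put
$$R=\sqrt\beta,\qquad H=\log(1/\eta),\qquad\theta=\eta^2/16.$$
Lemma A.1 provides curves $\Gamma_l$, functions $W_l,S_l$, and numbers $\lambda_l=r^l$ and $\Lambda_l\asymp\lambda_l^{1-\nu}$. For a small constant $h_0$ and a large constant $C_1$, take the largest $l$ such that
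$$h:=\theta\Lambda_l/R\le h_0,\qquad R\lambda_l\ge H^{C_1}.$$
Both conditions hold for $l=1$. Since $H\le C\log\beta$, maximality gives
$$h\ge c\min\{1,\eta^2\beta^{(d-2)/2-\delta}\}.\tag{3.1}$$
Put $s_0=R(1+\Lambda_l/2)$. Then $\theta s_0\ge\beta h/2$, so we may assume that $\theta s_0$ exceeds any prescribed constant.

Let $\Gamma=R\Gamma_l$, $W(x)=R^2W_l(x/R)$ and $S(x)=RS_l(x/R)$. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,0]$ and $\psi''=1$ on $[1,\infty)$. With $p(s)=\sin s+\frac12\sin2s$, define
$$V=W+\psi(|x_1|-R)+\tfrac{M'}2(|x|-2R)_+^2,\qquad U=V+\theta S+\chi\Big(\frac V{4H^2}\Big)p(S).$$
The gradients of the three summands of $V$ have nonnegative inner products. Lemma A.1 therefore gives
$$\theta|\nabla S|\le1+Ch|\nabla V|,\qquad\theta|\nabla^2S|\le Ch.\tag{3.2}$$
The set $\{V\le8H^2\}$ lies in the tube around $\Gamma$. On it, $S$ is the arc length parameter of the nearest point of $\Gamma$, and
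$$V=\tfrac12\operatorname{dist}(x,\Gamma)^2+\psi(|S|-s_0).$$

Our loss is $F(w)=(U(Rw)-\min U)/\beta$. It is $(M'+C_0)$-smooth. Also $\nabla F(w)=(M'+1)w+O(1)$, so it is $(M',C)$-dissipative. In the variable $x=Rw$, the chain is $x\mapsto x-\eta\nabla U(x)+\sqrt{2\eta}\,\xi$. Let $P$ be its transition density and $\mu$ its invariant law.

### 3.2. A trial density

Define $g$ by $g(0)=0$ and
$$g'=\tfrac18(p''^2)'+\tfrac1{12}e^p(e^{-p}p''')''.$$
After two integrations by parts, the mean of $g'$ over a period equals the mean of $\frac1{12}p'^2p'''$, which is $-\frac18$. Hence $g(s)+s/8$ is periodic. On $\mathcal T=\{V\le4H^2\}$, put $\tilde U=U+\frac\eta2\Delta U+\eta^2g(S)$. Define
$$\rho_1=\chi(V/H^2)\,e^{-\tilde U+\eta|\nabla U|^2/4},\qquad\rho_2=\theta^3e^{-V/2+\theta S},\qquad\rho=\rho_1+\rho_2.$$
Since $\eta^2/8=2\theta$, we have
$$\rho_1\asymp\chi(V/H^2)\,e^{-V+\theta S}.\tag{3.3}$$
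Thus $\rho_1$ increases along the valley, although the loss increases too. Put $\mathcal T_{\rm end}=\{V\le H^2,\ |S|\ge s_0\}$.

**Lemma 3.1.** *There is a $C^1$ vector field $J$ supported in $\mathcal T$ such that*
$$\rho P-\rho\le-\operatorname{div}J-\eta\rho_2+C\eta\theta^3\rho,\qquad|J|+\sqrt\eta\,|\operatorname{div}J|\le\eta v\rho,$$
*where $v=\theta(H^{-1}+H^C\mathbf 1_{\mathcal T_{\rm end}})$.*

*Proof.* **Step 1: the density $\rho_2$.** Put $\tilde V=V/2-\theta S$. In the integral defining $\rho_2P(y)$, substitute $x-\eta\nabla U(x)=y+\sqrt{2\eta}\,\xi$. The map $x\mapsto x-\eta\nabla U(x)$ has Jacobian $1+O(\eta)$. Since $U$ and $\tilde V$ have bounded Hessians,
$$\tilde V(y)-\tilde V(x)\le-\nabla\tilde V(y)\cdot\big(\sqrt{2\eta}\,\xi+\eta\nabla U(y)\big)+C\eta|\xi|^2+C\eta^2(1+|\nabla V(y)|^2).$$
Integrating over $\xi$ and using (3.2) with $h_0$ small, we obtain
$$\log\frac{\rho_2P}{\rho_2}\le\eta\big(|\nabla\tilde V|^2-\nabla\tilde V\cdot\nabla U\big)+C\eta+C\eta^2|\nabla V|^2\le\eta\big(C-\tfrac18|\nabla V|^2\big).$$
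Where $|\nabla V|\le C$, we have $V\le C$ and hence $\rho_2\le C\theta^3\rho_1$. Therefore $\rho_2P-\rho_2\le-\eta\rho_2+C\eta\theta^3\rho$.

**Step 2: the flux of $\rho_1$.** For $x\in\mathcal T$ and any $y$,
$$\rho_1(x)\le C\theta^{-3}\rho_2(y)\,e^{CH|x-y|+C|x-y|^2}.$$
So jumps longer than $2$ contribute at most $e^{-c/\eta}\rho_2$ to $\rho_1P-\rho_1$.

Write the other jumps as $x-\zeta\to x+\zeta$. Their intensity under $\rho_1$ is $Y(x,\zeta)\,dx$ times the law $N(0,\frac\eta2I)$ of $\zeta$, where
$$Y(x,\zeta)=\chi\big(V(x-\zeta)/H^2\big)\exp\{-\tilde U(x-\zeta)-\zeta\cdot\nabla U(x-\zeta)\}.$$
Their contribution is exactly $-\operatorname{div}J$, with
$$J(x)=\int_{-1}^1\mathbb E\big[\zeta\,Y(x-t\zeta,\zeta);\,|\zeta|\le1\big]dt.$$
This field is supported in $\mathcal T$. On $\{V\ge H^2/2\}$, we have $|J|+|\nabla J|\le H^Ce^{-V+\theta S}\le\eta^{10}\rho_2$.

**Step 3: expansion on $\{V<H^2/2\}$.** Here the cutoff in $J$ equals $1$. By the symmetry $(t,\zeta)\mapsto(-t,-\zeta)$, only the part $Y^{\rm odd}$ of $Y$ that is odd in its second argument contributes. Write $f_k=\nabla^kf(x)[\zeta,\dots,\zeta]$ and $o=-\frac13U_3+\frac\eta2(\Delta U)_1$. Every derivative of $U$ and $\tilde U$ is $O(H)$ on $\mathcal T$. Counting $\zeta$ as $\sqrt\eta$, Taylor's formula gives, up to terms of order $\eta^{7/2}H^C$,
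$$e^{\tilde U}Y^{\rm odd}=o+\tfrac12U_2\,o-\tfrac1{30}U_5+\tfrac\eta{12}(\Delta U)_3+\eta^2(g\circ S)_1.$$
It also gives
$$J=2\,\mathbb E[\zeta Y^{\rm odd}]+\tfrac13\mathbb E[\zeta(\zeta\cdot\nabla_x)^2Y^{\rm odd}]+O(\eta^4H^Ce^{-\tilde U}).$$
The restriction $|\zeta|\le1$ changes Gaussian moments by $O(e^{-c/\eta})$, so we drop it from the Taylor polynomials. Wick's formula yields
$$\mathbb E[\zeta_io]=0,\qquad\mathbb E[\zeta_i\zeta_j\zeta_ko]=-\tfrac{\eta^3}4\partial_{ijk}U,\qquad\tfrac1{30}\mathbb E[\zeta U_5]=\tfrac\eta{12}\mathbb E[\zeta(\Delta U)_3].$$
Hence, with the Frobenius norm,
$$e^{\tilde U}J_i=\eta^3\Big\{\partial_i\Big(g(S)-\tfrac18|\nabla^2U|^2\Big)-\tfrac1{12}e^U\sum_{j,k}\partial_{jk}\big(e^{-U}\partial_{ijk}U\big)\Big\}+O(\eta^4H^C).$$
The expansion may be differentiated once, so $|J|+|\nabla J|\le\eta^3H^C\rho_1$.

For a straight valley, where $S=x_1$ and $U=p(x_1)+\frac12\sum_{i\ge2}x_i^2$, the braces vanish by the definition of $g$. Outside $\mathcal T_{\rm end}$, take the first axis tangent to $\Gamma$ at the nearest point. By Lemma A.1 (1), the derivatives of $S$ and $U$ differ from those of the straight valley by $O(H^C/(R\lambda_l)+\theta)$. The braces are therefore $O(H^{-2})$ when $C_1$ is large. This proves the bound on $J$. ∎

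### 3.3. Location of the invariant law

Put $\phi=\sqrt{\mu/\rho}$. By Lemma A.4, $\log\phi$ is $\mu$-integrable. Stationarity and Jensen's inequality give $\iint\mu(x)P(x,y)\,\phi(y)/\phi(x)\ge1$. Equivalently,
$$\iint\rho(x)P(x,y)\,(\phi(y)-\phi(x))^2\,dx\,dy\le\int(\rho P-\rho)\phi^2.\tag{3.4}$$
Let $N(x)^2$ be the average of $|\phi(x+z)-\phi(x)|^2$ over $|z|\le\sqrt\eta$, and put $I=\eta^{-1}\int_{\mathcal T}\rho N^2$. The left side of (3.4) is at least $c\eta I$. By Lemmas 3.1 and A.3, the right side is at most
$$C\sqrt\eta\int_{\mathcal T}\rho v(\phi N+N^2)-\eta\int\rho_2\phi^2+C\eta\theta^3.$$
The Cauchy–Schwarz inequality now gives
$$I+\int\rho_2\phi^2\le C\theta^2\big(H^{-2}+H^C\mu(\mathcal T_{\rm end})\big).\tag{3.5}$$
In particular, both terms on the left are at most $\theta^2H^C$.

Let $\bar\phi$ be the mollification of $\phi$ at scale $\sqrt\eta$. Then $|\phi-\bar\phi|+\sqrt\eta\,|\nabla\bar\phi|\le CN$. Use coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ on the tube, given by a parallel normal frame, so that $dx\asymp ds\,dy$. Define
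$$f(s)=\int\chi(V/H^2)\,e^{-V+\theta s}\,\bar\phi^2\,dy.$$
By (3.3), $\int f\le C$. The factor $\chi(V/H^2)e^{-V}$ is constant in $s$ on $[-s_0,s_0]$ and nonincreasing in $|s|$. Let $f_*$ be the absolute value of the part of $f'$ in which $\bar\phi^2$ is differentiated. Then
$$f'\ge\theta f-f_*\ \ (s\le s_0),\qquad f'\le\theta f+f_*\ \ (s\ge-s_0),\qquad\int f_*\le C\sqrt I.$$
Choose $s_1\in[0,s_0]$ with $f(s_1)\le C/s_0$. Integrating the first inequality to the left of $s_1$ and the second to the right, we get
$$\sup f\le C(\theta+\sqrt I),\qquad\theta\int_{-\infty}^0f\le C/s_0+C\sqrt I.\tag{3.6}$$

The values of $s$ on $\mathcal T_{\rm end}$ form two intervals of length $O(H)$. The first bound in (3.6) therefore gives
$$\mu(\mathcal T_{\rm end})\le CH\sup f+C\eta I+\int\rho_2\phi^2\le\theta H^C.$$
So the right side of (3.5) is at most $C\theta^2H^{-2}$. Since $\int\rho\phi^2=1$, the second bound in (3.6) gives
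$$\mu(S\ge0)\ge\int_{S\ge0}\rho_1\phi^2\ge1-\frac C{\theta s_0}-\frac CH\ge\frac12.$$
On $\{S\ge0\}$ we have $U\ge-2$. At the point of $\Gamma$ with $S=-s_0$, we have $U\le2-\theta s_0$. The excess loss is thus at least $(\theta s_0-4)/(2\beta)\ge h/8$, and (3.1) completes the proof. ∎

## 4. Proof of Theorem 2.3

Fix $F\in\mathcal F$ and normalize $\min F=0$. In this section and in Appendix A.2, we use the variable $x=\sqrt{\beta/\eta}\,w$ and the potential $U(x)=\beta F(w)$. Put
$$\varepsilon=M\eta,\quad a=\nabla U,\quad Tx=x-a(x),\quad\kappa=\sqrt\varepsilon+|a|,\quad\pi=e^{-U},\quad\rho_0=\pi e^{|a|^2/4}.$$
Both $a$ and $\kappa$ are $\varepsilon$-Lipschitz. Also $|a|^2\le2\varepsilon U$, so $e^{-U}\le\rho_0\le e^{-U/2}$. The transition density is $P(x,y)=G(y-Tx)$, where $G$ is the density of $N(0,2I)$. Let $\mu$ be its invariant law.

We write $z=y-x$ and $q(x,y)=G(z)\sqrt{\pi(x)\pi(y)}$. Then
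$$Q_0(x,y):=\rho_0(x)P(x,y)=q(x,y)\exp\{\tfrac12(U(y)-U(x)-a(x)\cdot z)\},\tag{4.1}$$
and the exponent has modulus at most $\varepsilon|z|^2/4$. Define
$$\omega=\frac{\varepsilon\kappa^3\log(2+1/\kappa)}{1+\kappa},\qquad\bar\omega=\min\{\omega,\varepsilon\}.$$
Both functions change by at most a factor $(1+|z|)^3$ between $x$ and $y$.

Let $\rho=\rho_{\rm in}+(1-\vartheta)\rho_0$ be the density of Lemma A.2. By that lemma and Lemma A.3, every Borel set $\mathcal A$ satisfies
$$\int_{\mathcal A}(\rho P-\rho)\le\iint_{\mathcal A\times\mathcal A^c}j,\qquad j=j_0+C\bar\omega(x)\,q\,\mathbf 1_{|z|\le1},\tag{4.2}$$
where $j_0=(1-\vartheta(y))Q_0(y,x)-(1-\vartheta(x))Q_0(x,y)$. The cutoff $\vartheta$ is $C\varepsilon$-Lipschitz, and $j_0$ vanishes unless $\max\{\kappa(x),\kappa(y)\}\ge c$. Hence (4.1) gives
$$|j|\le C\bar\omega(x)(1+|z|)^5e^{\varepsilon|z|^2}q.\tag{4.3}$$

We will bound the oscillation of $u=\log(\mu/\rho)$. By Lemmas A.2 and A.5,
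$$|\nabla u|\le C(1+\kappa).\tag{4.4}$$

### 4.1. Two bounds on the perimeter

Put $q_*=\bar\omega(x)e^{-\varepsilon|z|^2}q$ and
$$\operatorname{Per}(\mathcal A;D)=\iint_{x\in D,\ |z|\le3(1+\kappa(x))}q_*(x,y)\,|\mathbf 1_{\mathcal A}(x)-\mathbf 1_{\mathcal A}(y)|\,dx\,dy.$$
The letter $\Theta$ denotes a factor $\exp\{C(1+\kappa+\varepsilon\kappa^2)\}$, in which $C$ may change from line to line.

**Lemma 4.1.** *There is a constant $C_2$ such that, for all $t\in\mathbb R$,*
$$\operatorname{Per}(\{u>t\};\mathbb R^d)\le\int\bar\omega\,\Theta\,\pi\,\mathbf 1\{|u-t|\le2C_2\omega\}\,dx.$$

*Proof.* Let $\mathcal A=\{u>t\}$ and $Q(x,y)=\rho(x)P(x,y)$. On $\mathcal A\times\mathcal A^c$, define
$$D=(e^{u(x)-t}-1)Q(x,y)+(1-e^{u(y)-t})Q(y,x)\ge0.$$
The stationary flows into and out of $\mathcal A$ are equal, so $\iint D=\int_{\mathcal A}(\rho P-\rho)$. By (4.2),
$$\iint_{\mathcal A\times\mathcal A^c}(D-j)\le0.\tag{4.5}$$
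Call a pair *short* if $|z|\le C_3(1+\kappa(x))$, and *steep* if $u(x)-u(y)\ge C_2\omega(x)$. We choose $C_3\ge4$ first, then $C_2$, and then $\eta_0$. On short pairs, $\kappa(y)/\kappa(x)$ is as close to $1$ as we wish. Let $\Pi$ be the integral of $q_*$ over the short pairs in $\mathcal A\times\mathcal A^c$. Then $\operatorname{Per}(\mathcal A;\mathbb R^d)\le3\Pi$.

*Pairs that are not short.* Fix $z$ and put $N=\lceil|z|\rceil$. Join $y_0=x$ to $y_N=x+z$ through the points $y_i=x+iz/N+\zeta_i$, where the $\zeta_i$ are independent and uniform on the unit ball. Under $dx$, each pair $(y_i,y_{i+1})$ has bounded density and length at most $3$.

Along this path, $U$ varies by at most $C(C_3^{-1}+\varepsilon)|z|^2$. So (4.3) gives $|j(x,y)|\le Ce^{-|z|^2/8}q_*(y_i,y_{i+1})$ for each $i$. Some step of the path leaves $\mathcal A$. The integral of $|j|$ over these pairs is therefore at most
$$C\,\Pi\int_{|z|>C_3}|z|e^{-|z|^2/8}dz\le\Pi/2.$$

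*Short steep pairs.* We claim that $D-j\ge q_*$ on them. If $\kappa(x)\le2$, then $D\ge cC_2\omega q$ and $|j|\le C\omega q$, which proves the claim for large $C_2$. If $\kappa(x)>2$, then $\rho=\rho_0$ and $\vartheta=0$ at both points. Moreover $C_2\omega\ge\varepsilon|z|^2$, so (4.1) gives
$$D-j_0=e^{u(x)-t}Q_0(x,y)-e^{u(y)-t}Q_0(y,x)\ge Q_0(x,y)\big(1-e^{-C_2\omega/2}\big)\ge cC_2\,\varepsilon\,e^{-\varepsilon|z|^2/4}q.$$
The claim follows in this case too.

By (4.5), $\Pi/2$ is now at most the integral of $|j|+q_*$ over the short pairs that are not steep. Both points of such a pair lie in $\{|u-t|\le2C_2\omega\}$. On these pairs, $|j|+q_*\le\bar\omega\,\Theta\,G(z)(\pi(x)+\pi(y))$. Integration completes the proof. ∎

The next lemma is an isoperimetric inequality on balls whose radius is proportional to $\kappa$. Put $r(x)=10^{-3}\kappa(x)/\varepsilon$.

**Lemma 4.2.** *Let $\mathcal B$ be the ball with center $x_0$ and radius $r=r(x_0)$. With $\kappa,\bar\omega,\Theta$ evaluated at $x_0$, every Borel set $\mathcal A$ satisfies*
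$$\kappa\bar\omega\min\{\rho_0(\mathcal B\cap\mathcal A),\,\rho_0(\mathcal B\setminus\mathcal A)\}\le\Theta\operatorname{Per}(\mathcal A;20\mathcal B).$$

*Proof.* Let $\mathcal B'$ be $\mathcal B$ translated by $10r$ in the direction $-a(x_0)$, or in any direction if $a(x_0)=0$. The minimum is at most
$$\frac1{|\mathcal B|}\int_{\mathcal B}\int_{\mathcal B'}\rho_0(x)\,|\mathbf 1_{\mathcal A}(x)-\mathbf 1_{\mathcal A}(x')|\,dx'dx.$$
With $N=\lceil13r\rceil$ and $\zeta_i$ as above, join $y_0=x$ to $y_{N+1}=x'$ through
$$y_i=Tx+\tfrac{i-1}N(x'-Tx)+\zeta_i,\qquad1\le i\le N.$$
All these points lie in $20\mathcal B$, and every step is short enough to be counted in $\operatorname{Per}$. Under $dx\,dx'/|\mathcal B|$, each pair $(y_i,y_{i+1})$ has bounded density. To see this, change variables in $x$ on the first half of the path and in $x'$ on the second half.

For the first step, (4.1) gives $\rho_0(x)\le\Theta q(y_0,y_1)$. For the other steps, note that $\rho_0(x)\le\pi(Tx)$ by smoothness, and that $|a-a(x_0)|\le\kappa/50$ on $20\mathcal B$. If $\kappa\ge4\sqrt\varepsilon$, then $U$ decreases at rate at least $\kappa/2$ along the segment from $Tx$ to $x'$. Otherwise, $\kappa N$ and the oscillation of $U$ on $20\mathcal B$ are bounded. In both cases,
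$$\rho_0(x)\le\Theta e^{-\kappa i/4}q(y_i,y_{i+1}).$$
Apply the triangle inequality along the path, and use $\sum_ie^{-\kappa i/4}\le\Theta/\kappa$. ∎

### 4.2. Proof of (2.1)

Take a maximal family of disjoint balls with centers $x_i$ and radii $r(x_i)/3$. Since $r$ is $10^{-3}$-Lipschitz, the concentric closed balls $\mathcal B_i$ of radius $r(x_i)$ cover $\mathbb R^d$, and the balls $20\mathcal B_i$ have bounded overlap. A subscript $i$ on $\kappa,\omega,\bar\omega,\Theta$ denotes the value at $x_i$. Put
$$\tau_i=3C_2\omega_i,\qquad v_i(t)=\frac{\rho_0(\mathcal B_i\cap\{u>t\})}{\rho_0(\mathcal B_i)},\qquad\hat v_i=\min\{v_i,1-v_i\}.$$

Let $R_0$ be a large constant and $\mathcal K=\{|w|\le R_0\}$. For a still larger constant $C_4$, put $R_1^2=C_4(1+\beta^{-1}\log(1/\eta))$. Let $\mathcal I$ index the balls that meet $\{|w|\le R_1\}$. Since $\pi\le Ce^{-\kappa_i^2/8}\rho_0$ on $\mathcal B_i$, Lemmas 4.1 and 4.2 give
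$$\sum_{i\in\mathcal I}\frac{\kappa_i\bar\omega_i}{\Theta_i}\rho_0(\mathcal B_i)\,\hat v_i(t)\le\sum_{i\in\mathcal I}\bar\omega_i\Theta_ie^{-\kappa_i^2/8}\rho_0(\mathcal B_i)\big(v_i(t-\tau_i)-v_i(t+\tau_i)\big)+C\int_{|w|>R_1}e^{-U/2}dx.\tag{4.6}$$

Suppose that $t$ lies in the interval $u(\mathcal B_i)$, at distance at least $\tau_i$ from its endpoints. By (4.4), each of the sets $\{u>t\}$ and $\{u\le t\}$ contains a ball of radius $c\varepsilon^{5/2}$ centered in $\mathcal B_i$. The oscillation of $\log\rho_0$ on $\mathcal B_i$ is at most $C\kappa_i^2/\varepsilon$. Hence
$$\log(1/\hat v_i(t))\le C\big(\kappa_i^2/\varepsilon+\log(1/\varepsilon)\big).\tag{4.7}$$

Put $g_i=\frac12\kappa_ie^{\kappa_i^2/8}\Theta_i^{-2}$, so that $\log(1+g_i)\ge c(\kappa_i+\kappa_i^2)$. Let $E_i$ consist of the points within $2\tau_i$ of an endpoint of $u(\mathcal B_i)$, together with those $t\in u(\mathcal B_i)$ for which
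$$v_i(t-\tau_i)-v_i(t+\tau_i)\ge g_i\hat v_i(t).\tag{4.8}$$

**The sets $E_i$, $i\in\mathcal I$, cover $u(\mathcal K)$.** Suppose that $t\in u(\mathcal K)$ lies in none of them. Each summand on the right of (4.6) is then at most half of the corresponding summand on the left. Some ball meeting $\mathcal K$ has $t\in u(\mathcal B_i)$, and this ball satisfies $\kappa_i^2\le C\varepsilon\beta$. By (4.7), the left side of (4.6) is at least $\varepsilon^Ce^{-C\beta}$.

Dissipativity gives $F\ge m|w|^2/4-C$. So the last term of (4.6) is at most $C(\beta/\eta)^{d/2}e^{C\beta-c\beta R_1^2}$. This is a contradiction when $C_4$ is large.

**Each $E_i$ is small.** Inequality (4.8) implies that the monotone function $\log(v_i/(1-v_i))$ drops by at least $\log(1+g_i)$ on $[t-\tau_i,t+\tau_i]$. Its total drop is bounded by (4.7). Integrating in $t$, we obtain
$$|E_i|\le C\omega_i\,\frac{\kappa_i^2/\varepsilon+\log(1/\varepsilon)}{\kappa_i+\kappa_i^2}\le C\,\frac{\kappa_i^4\log^2(2+1/\kappa_i)}{(1+\kappa_i)^2}.\tag{4.9}$$

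**Summation.** Comparing volumes gives
$$\sum_{i\in\mathcal I}\kappa_i^d\le C\big(\eta(\beta+\log(1/\eta))\big)^{d/2}.$$
We combine this with (4.9) as follows.

- For $d\le2$, use $|E_i|\le C\kappa_i^2$ and $\sum\kappa_i^2\le(\sum\kappa_i^d)^{2/d}$.
- For $d=3$, use $|E_i|\le C\kappa_i^3$.
- For $d\ge4$, use $|E_i|\le C\kappa_i^d\,\varepsilon^{(4-d)/2}\log^2(1/\varepsilon)$, which holds because $\kappa_i\ge\sqrt\varepsilon$.

Since $u(\mathcal K)$ is an interval, in every case
$$\operatorname{osc}_{\mathcal K}u\le\sum_{i\in\mathcal I}|E_i|\le C(1+\beta\mathcal R_d).$$

Return to the variable $w$. Within distance $\beta^{-1/2}$ of a minimizer of $F$, we have $\rho\ge c$. At some point of that ball, the density of $\mu_F$ is at most $C\beta^{d/2}$. Therefore
$$\mu_F(w)\le C\beta^{d/2}\exp\{C\beta\mathcal R_d-\beta F(w)/2\},\qquad w\in\mathcal K.$$
Integrating the resulting tail bound for $F$ gives $\int_{\mathcal K}F\,d\mu_F\le C(\beta^{-1}\log\beta+\mathcal R_d)$. Finally, for large $R_0$, Lemma A.4 gives
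$$\int_{\mathcal K^c}(1+|w|^2)\,d\mu_F\le Ce^{-\beta}.\tag{4.10}$$
This proves (2.1). ∎

### 4.3. Proof of (2.2)

Both $L$ and $L_n$ belong to $\mathcal F$. By Lemma A.4 and dominated convergence, $\mathbb E[L(X_k)]\to\mathbb E\int L\,d\mu_{L_n}$. Since $\mathbb E[\min L_n]\le\min L$, (4.10) bounds the left side of (2.2) by
$$\mathcal E(\eta,\beta)+\mathbb E\sup_{\mathcal K}|L-L_n|+Ce^{-\beta}.$$
Now apply (2.1) and Lemma A.6. ∎

## A. Appendix

### A.1. A self-similar valley

Write $x=(x_1,x')$ and $W_0=\frac12|x'|^2$, and let $\mathcal B(x,r)$ denote a ball. Fix a smooth function $\varsigma$ with $\varsigma(t)=\pm\frac12$ for $\pm t\ge\frac14$.

**Lemma A.1.** *Let $2<\nu<d$. There is $r\in(0,1)$ with the following property. For every $l\ge1$, with $\lambda_l=r^l$, there are a smooth embedded curve $\Gamma_l$, smooth functions $W_l\ge0$ and $S_l$ on $\mathbb R^d$, and a number $\Lambda_l\asymp\lambda_l^{1-\nu}$ such that:*

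1. *The set $\{\operatorname{dist}(\cdot,\Gamma_l)<c\lambda_l\}$ is a tubular neighborhood of $\Gamma_l$. On it, $W_l=\frac12\operatorname{dist}(\cdot,\Gamma_l)^2$, the function $S_l$ is the arc length parameter of the nearest point, and $|\nabla^{k+1}S_l|+|\nabla^{k+2}W_l|\le C_k\lambda_l^{-k}$ for $k\ge0$. Outside it, $|\nabla W_l|\ge c\lambda_l$ and $W_l\ge c\lambda_l^2$.*
2. *Everywhere, $|\nabla^2W_l|\le C$, $|\nabla^2S_l|\le C\Lambda_l$ and $|\nabla S_l|\le C+C\Lambda_l|\nabla W_l|$.*
3. *Outside $\mathcal B(0,\frac12)$, the curve is the $x_1$-axis, $W_l=W_0$, and $S_l=x_1+\Lambda_l\varsigma(x_1)$.*

*The constants do not depend on $l$.*

*Proof.* **The first generation.** Take a large integer $N$ and put $r=N^{-1/\nu}$. Since $\nu<d$, the ball $\mathcal B(0,\frac14)$ contains $N$ disjoint balls $\mathcal B(z_j,3r)$. Fix $t_1<\dots<t_N$ in $(-\frac14,\frac14)$ and a small $\iota>0$. There is a diffeomorphism $\Psi$, equal to the identity outside a compact subset of $\mathcal B(0,\frac12)$, such that
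$$\Psi(z_j+x)=(t_j+\iota x_1,\ x'),\qquad|x|\le2r.$$
To obtain it, shrink the balls, move them one at a time to the points $(t_j,0)$, and expand them to disjoint flat ellipsoids. Each move is the flow of a cut-off affine vector field.

Let $\Gamma_1$ be the preimage of the $x_1$-axis. It crosses the balls $\mathcal B(z_j,2r)$ in order, along diameters in the $x_1$-direction. Let $\Lambda_1>0$ be the length it adds to the axis. The function $W_0\circ\Psi$ has no critical point off $\Gamma_1$, and equals $W_0(\cdot-z_j)$ on $\mathcal B(z_j,2r)$. With $D=\operatorname{dist}(\cdot,\Gamma_1)$, put
$$W_1=(D^2/2)^{\chi_1(D)}\,(W_0\circ\Psi)^{1-\chi_1(D)}.$$
Here $\chi_1$ is a cutoff that equals $1$ near $0$, has very small support, and has $\sup|D\chi_1'(D)|$ very small. Near $\Gamma_1$ we have $W_0\circ\Psi\asymp D^2$, so along normal rays
$$D\,\partial_D\log W_1=2+O(D)+O(|D\chi_1'|)>0.$$
Thus $W_1$ has no critical point off $\Gamma_1$ either. It agrees with $W_0\circ\Psi$ on each $\mathcal B(z_j,\frac32r)$ and outside $\mathcal B(0,\frac12)$.

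By a partition of unity, choose smooth functions $S_1$ and $\Sigma$ as follows. In each case the prescriptions agree where they overlap.

- $S_1$ is the arc length parameter near $\Gamma_1$. It equals $x_1$ plus a constant on each $\mathcal B(z_j,\frac32r)$, and equals $x_1+\Lambda_1\varsigma(x_1)$ outside $\mathcal B(0,\frac12)$.
- $\Sigma$ is defined outside the balls $\mathcal B(z_j,\frac r2)$ and is locally constant near $\Gamma_1$. It equals $j-\frac{N+1}2+\varsigma((x-z_j)_1/r)$ for $\frac r2\le|x-z_j|\le\frac32r$, and equals $N\varsigma(x_1)$ outside $\mathcal B(0,\frac12)$.

By compactness and the explicit form outside $\mathcal B(0,\frac12)$, we have $|\nabla\Sigma|\le C|\nabla W_1|$.

**The recursion.** Outside the balls $\mathcal B(z_j,r)$, put $W_{l+1}=W_1$ and $S_{l+1}=S_1+r\Lambda_l\Sigma$. At $z_j+ry$ with $|y|\le1$, put
$$W_{l+1}=r^2W_l(y),\qquad S_{l+1}=S_1(z_j)+r\Lambda_l\big(j-\tfrac{N+1}2\big)+rS_l(y).$$
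By (3), the two definitions agree for $\frac12\le|y|\le1$. Let $\Gamma_{l+1}=\{W_{l+1}=0\}$. Then (3) holds again with $\Lambda_{l+1}=\Lambda_1+Nr\Lambda_l$. Consequently $\Lambda_l\asymp(Nr)^l=\lambda_l^{1-\nu}$.

Every point belongs to a generation $i\le l$. If $i<l$, then near that point, in a local variable $y$ of scale $r^i$,
$$W_l=r^{2i}W_1(y),\qquad S_l=\text{const}+r^i(S_1+r\Lambda_{l-i-1}\Sigma)(y),$$
where $\Lambda_0=0$. If $i=l$, the valley is straight. Property (1) follows by scaling. Property (2) follows from
$$r^{-i}(1+\Lambda_{l-i})\le C\Lambda_l(Nr^2)^{-i}\le C\Lambda_l,$$
where we used $Nr^2=r^{2-\nu}>1$. ∎

### A.2. An almost invariant density

We use the notation of Section 4. The difficulty here is that $U$ has only a bounded Hessian, so the expansion of Section 3.2 is unavailable.

**Lemma A.2.** *Let $\kappa_0>0$ be a sufficiently small constant, and put $\vartheta=\chi(4|a|/\kappa_0)$. There is a smooth function $\rho_{\rm in}$ supported in $\{\kappa<1\}$ such that:*

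1. *The function $\rho=\rho_{\rm in}+(1-\vartheta)\rho_0$ satisfies $\rho\asymp\rho_0$ and $|\nabla\log\rho|\le C(1+\kappa)$.*
2. *$\rho_{\rm in}P-\rho_{\rm in}=\operatorname{div}J$, where $|J|+|\operatorname{div}J|\le C\bar\omega e^{-\kappa}\pi$.*

*Proof.* Derivatives are taken in the sense of distributions.

**Step 1: kernels.** Let $\bar G$ be the average over $s\in[0,1]$ of the densities of $N(0,2sI)$, so that $G-\delta_0=\Delta\bar G$. Define $K_\infty$ by
$$\hat K_\infty(k)=\frac{|k|^2}{e^{|k|^2}-1}.$$
Then $\bar G*K_\infty=G$. The symbol is holomorphic with Gaussian decay for $|\operatorname{Im}k|\le1$, so $K_\infty$ and its derivatives are $O(e^{-|z|})$.

Multiply $K_\infty$ by $\chi(2\sqrt\varepsilon|z|)$. Add exponentially small multiples of two fixed radial bumps to restore the moments $\int K=1$ and $\int|z|^2K=d$, and call the result $K$. By Newton's theorem, the equations
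$$K=\delta_0+\Delta K_1,\qquad K_1=\tfrac12\delta_0+\Delta K_2$$
have radial solutions supported in $|z|\le\varepsilon^{-1/2}$. The kernels $K,K_1,K_2,\nabla K_2$, and the derivatives of $K$, are bounded in $L^1(e^{|z|/2}dz)$ uniformly in $\varepsilon$. The error $E=\bar G*K-G$ and its derivatives are $O(e^{-1/(4\sqrt\varepsilon)})$ everywhere. They are also $O(e^{-|z|^2/16})$ for $|z|\ge2\varepsilon^{-1/2}$.

Let $T_s=\mathrm{id}-sa$, and let $\#$ denote the push-forward of densities. Then $T_\#f-f=\operatorname{div}\Phi[f]$, where
$$\Phi[f]=\int_0^1(T_s)_\#(fa)\,ds=fa+\operatorname{div}\int_0^1(1-s)(T_s)_\#(f\,a\otimes a)\,ds.$$
Hence, for $f=K*\sigma$ with $\sigma$ compactly supported,
$$fP-f=G*\operatorname{div}\mathcal J[\sigma]+\Delta E*\sigma,\qquad\mathcal J[\sigma]:=\nabla\sigma+\Phi[K*\sigma].\tag{A.1}$$

**Step 2: orders of magnitude.** In Steps 2–4 we work within distance $O(\varepsilon^{-1/2})$ of $\{|a|\le\kappa_0\}$. Over such distances, $\kappa$ changes by a bounded factor.

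Each field $X$ below is given by a formula in $U$ such that $X/\pi$ is constant when $U$ is affine. Denote this constant by $X^\circ(a)$, where $a$ is the slope. For $n\ge2$, write $X\in\mathcal O_n$ if
$$|X-\pi X^\circ(a)|\le C\varepsilon\kappa^{n-2}\pi,\qquad|X^\circ(a)|+|a||\nabla X^\circ(a)|\le C|a|^n.$$
In particular, $|X|\le C\kappa^n\pi$. Directly from the definition,
$$\nabla^2\pi\in\mathcal O_2,\qquad a\,\mathcal O_n\subset\mathcal O_{n+1},\qquad\nabla^2U\,\mathcal O_n\subset\mathcal O_{n+2},\qquad\pi^{-1}\mathcal O_2\mathcal O_2\subset\mathcal O_4.$$

For $|z|\le C\varepsilon^{-1/2}$, we have $\pi(x+z)=\pi(x)e^{-a\cdot z}(1+O(\varepsilon|z|^2))$. Translation by $z$ therefore preserves $\mathcal O_n$, at the cost of a factor $C(1+|z|)^2e^{2\kappa_0|z|}$. Hence convolution with $K,K_1,K_2$ or $\nabla K_2$ preserves $\mathcal O_n$.

The Jacobian of $T_s$ is $1+O(\varepsilon)$, so $(T_s)_\#$ also preserves $\mathcal O_n$. Moreover,
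$$(T_s)_\#(\pi\,a\otimes a)=\pi e^{-s|a|^2}a\otimes a+O(\varepsilon\kappa^2\pi)\in\pi\,a\otimes a+\mathcal O_4.$$
Write $X\equiv X'$ if each component of $X-X'$ lies in $\operatorname{div}\mathcal O_4+\mathcal O_5$. The product rule gives $a\operatorname{div}\mathcal O_3\equiv0$ and $\pi^{-1}\operatorname{div}(\pi\mathcal O_4)\equiv0$.

**Step 3: local corrections.** Put
$$\varphi=K_2*\Delta\pi,\qquad\sigma_2=-\tfrac14|a|^2\pi,\qquad\sigma_3=-a\cdot\nabla\varphi,\qquad\sigma=\pi+\sigma_2+\sigma_3.$$
Then $\varphi,\nabla\varphi\in\mathcal O_2$ and $\nabla\sigma_2\in\mathcal O_3$. We have
$$K*\pi=\pi+K_1*\Delta\pi=\pi+\tfrac12\Delta\pi+\Delta\varphi,$$
$$K*\sigma_2=\sigma_2+\operatorname{div}(K_1*\nabla\sigma_2),\qquad K*\sigma_3=-\operatorname{div}\big(K*(a\varphi)\big)+K*(\varphi\Delta U).$$
Also $K*\sigma\in\pi+\mathcal O_2$. It follows that
$$\Phi[K*\sigma]\equiv a\big(\pi+\tfrac12\Delta\pi+\Delta\varphi+\sigma_2\big)+\tfrac12\operatorname{div}(\pi\,a\otimes a).$$
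Now use the identities
$$\nabla\pi=-a\pi,\qquad\operatorname{div}(\pi\,a\otimes a)=-a\Delta\pi+\pi\nabla^2U\,a,\qquad\nabla\sigma_2+a\sigma_2=-\tfrac12\pi\nabla^2U\,a.$$
With the antisymmetric tensor $\Xi_{ij}=a_i\partial_j\varphi-a_j\partial_i\varphi$, they give
$$\mathcal J[\sigma]\equiv a\Delta\varphi-\nabla(a\cdot\nabla\varphi)=\operatorname{div}\Xi+\Delta U\,\nabla\varphi-2\nabla^2U\,\nabla\varphi.\tag{A.2}$$

**Step 4: the quadratic terms.** We show that $\partial_{ij}U\,\partial_l\varphi\equiv0$ for all $i,j,l$. In this step, subscripts on $\pi$ and $D$ denote derivatives. We have $\partial_{ij}U=a_ia_j-\pi_{ij}/\pi$, and $a_ia_j\partial_l\varphi\equiv0$ by the product rule. It remains to show that $\pi_{ij}\partial_l\varphi\in\operatorname{div}(\pi\mathcal O_4)$.

Since $\partial_lK_2$ is odd, $\pi_{ij}\partial_l\varphi$ is the integral against $-\frac12\partial_lK_2(z)\,dz$ of
$$\pi_{ij}\big(\Delta\pi(\cdot+z)-\Delta\pi(\cdot-z)\big)=\big(\pi_{ij}\Delta D-D_{ij}\Delta\pi\big)+\big(N-N(\cdot-z)\big),$$
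where $D=\pi(\cdot+z)-\pi$ and $N=\pi_{ij}(\cdot+z)\Delta\pi$. The second bracket equals $\operatorname{div}\big(z\int_0^1N(\cdot-sz)\,ds\big)$. The first equals
$$\sum_k\big\{\partial_k(\pi_{ij}D_k)-\partial_i(\pi_{jk}D_k)+\partial_k(\pi_{jk}D_i)-\partial_j(\pi_{kk}D_i)\big\},$$
as one checks for smooth functions and then by mollification. Since $\nabla D=\int_0^1\nabla^2\pi(\cdot+sz)z\,ds\in\mathcal O_2$, both brackets have the required form. Their constants are integrable against $|\partial_lK_2|$ when $\kappa_0$ is small.

Thus (A.2) reads $\mathcal J[\sigma]=\operatorname{div}\Xi+\operatorname{div}Y+Z$, with $Y\in\mathcal O_4$ and $Z\in\mathcal O_5$. By moving $\operatorname{div}(\pi Y^\circ(a))\in\mathcal O_5$ into $Z$, we may assume that $Y^\circ=0$.

For affine $U$, we then have $\Xi=Y=0$, and $\sigma$ is a multiple of $\pi$. Hence
$$Z=\mathcal J[\sigma]=a\sigma\Big(\frac{1-e^{-|a|^2}}{|a|^2}\int K(z)e^{a\cdot z}dz-1\Big).$$
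This expression vanishes when $K$ is replaced by $K_\infty$, so $Z^\circ=O(e^{-c/\sqrt\varepsilon})$. For general $U$, we conclude that
$$|Y|\le C\varepsilon\kappa^2\pi,\qquad|Z|\le C\varepsilon\kappa^3\pi.\tag{A.3}$$

**Step 5: cutoff and last correction.** Commuting $\vartheta$ with $\mathcal J$ and with $\operatorname{div}$ produces terms of size $O(\varepsilon\pi)$, supported where $\kappa\asymp\kappa_0$. Also $\operatorname{div}\operatorname{div}(\vartheta\Xi)=0$. Therefore
$$\operatorname{div}\mathcal J[\vartheta\sigma]=\operatorname{div}\operatorname{div}Y+\operatorname{div}Z,$$
with new fields $Y,Z$ that satisfy (A.3) and are supported in $\{\kappa\le\kappa_0\}$.

For dyadic $r$, let $Y_r=Y\mathbf 1\{1/r\le\kappa<2/r\}$. Only scales $1/\kappa_0\le r\le2\varepsilon^{-1/2}$ occur. Let $\psi_r$ be a radial mollifier of radius $r$, and let $N_r$ be the compactly supported radial solution of $\Delta N_r=\delta_0-\psi_r$. Put
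$$\sigma_4=-\sum_rN_r*\operatorname{div}\operatorname{div}Y_r,\qquad\rho_{\rm in}=K*(\vartheta\sigma+\sigma_4).$$
At each point, only boundedly many $r$ contribute, and they satisfy $r\asymp1/\kappa$. Hence
$$\Delta\sigma_4+\operatorname{div}\operatorname{div}Y=\operatorname{div}\sum_r\nabla\psi_r*Y_r,\qquad\Big|\sum_r\nabla\psi_r*Y_r\Big|\le C\varepsilon\kappa^3\pi.$$
Away from $0$, we have $|\nabla N_r|\le C|z|^{1-d}$ and $|\nabla^2N_r|\le C|z|^{-d}$. For the part of $\nabla N_r$ near $0$, we place the remaining derivative on $K$. This gives
$$|K*\sigma_4|+|\nabla K*\sigma_4|\le C\varepsilon\kappa^2\log(2+1/\kappa)\,\pi,$$
and so $|\Phi[K*\sigma_4]|\le C\omega\pi$.

Altogether, $\operatorname{div}\mathcal J[\vartheta\sigma+\sigma_4]=\operatorname{div}Z'$ with $|Z'|\le C\omega\pi\mathbf 1\{\kappa\le2\kappa_0\}$. By (A.1), the identity in (2) holds with
$$J=G*Z'+\nabla E*(\vartheta\sigma+\sigma_4).$$
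If $\kappa(x)\le2\kappa_0$, then
$$(\omega\pi)(x)\le C(1+|z|)^3e^{3\kappa_0|z|+\varepsilon|z|^2}\,(\bar\omega e^{-\kappa}\pi)(x+z).$$
The bound in (2) follows from this inequality and the decay of $G$ and $E$, after the two derivatives in $\sigma_4$ are moved onto $E$.

Finally, on the support of $\rho_{\rm in}$ we have $\rho_{\rm in}=\vartheta\,K*\sigma+O(\varepsilon\pi)$ and $|\nabla\rho_{\rm in}|\le C\pi$. Also $|K*\sigma-\pi|\le C\kappa^2\pi$, with $C$ independent of the small constant $\kappa_0$. These estimates give (1). ∎

### A.3. Flux, moment and gradient bounds

**Lemma A.3.** *Let $J$ be a $C^1$ field with $J$ and $\operatorname{div}J$ integrable, and let $h>0$. If $f$ is bounded within distance $h$ of the support of $J$, then*
$$\Big|\int f\operatorname{div}J\Big|\le C\int\big(h^{-1}|J|+|\operatorname{div}J|\big)(x)\;h^{-d}\int_{|z|\le h}|f(x+z)-f(x)|\,dz\,dx.$$

*Proof.* Let $\bar f$ be the mollification of $f$ at scale $h$. The integral on the left equals $\int(f-\bar f)\operatorname{div}J-\int\nabla\bar f\cdot J$. Both $|f-\bar f|$ and $h|\nabla\bar f|$ are bounded by a constant times the inner average. ∎

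**Lemma A.4.** *Let $F\in\mathcal F$, $\beta\ge2$ and $\eta\le\eta_0(\alpha_0)$. The chain has a unique invariant law $\mu_F$, and $\int e^{c\beta|w|^2}d\mu_F\le e^{C\beta}$. Its density is smooth, bounded, and bounded below by a Gaussian function. Expectations of functions of quadratic growth converge to their $\mu_F$-integrals, and are bounded uniformly in $k$ and $F$.*

*Proof.* We have $|w-\eta\nabla F(w)|^2\le(1-m\eta)|w|^2+C\eta$. For $\mathcal V=e^{c\beta|w|^2}$ with $c$ small, a Gaussian integral gives
$$\mathbb E[\mathcal V(X_1)\mid X_0=w]\le\mathcal V(w)\,e^{\eta\beta(C-c'|w|^2)}\le(1-\eta)\mathcal V(w)+\eta e^{C\beta}.$$
The transition density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. Under these conditions, the drift inequality implies a unique invariant law and convergence in $\mathcal V$-weighted total variation [5, Theorem 15.0.1]. Iterating the inequality gives the moment bounds. The claims about the density hold because $\mu_F$ is a Gaussian convolution. ∎

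**Lemma A.5.** *In the notation of Section 4, $|\nabla\log\mu|\le C(1+\kappa)$.*

*Proof.* Put $v=y-Tx$. In the integral defining the two-step density $P^2(x,y)$, restrict the intermediate point to the unit ball around $y-v/2$. This gives
$$P^2(x,y)\ge c\,e^{-3|v|^2/16-C\kappa(y)^2}\ge c\,P(x,y)\,e^{|v|^2/16-C\kappa(y)^2}.$$
Consider the probability measure $\mu(x)P(x,y)\,dx/\mu(y)$. Since $\mu P^2=\mu$, it satisfies $\mathbb E\,e^{|v|^2/16}\le Ce^{C\kappa(y)^2}$. Under the same measure, $\nabla\log\mu(y)=-\frac12\mathbb E[v]$. Jensen's inequality completes the proof. ∎

### A.4. A result on the generalization bound

**Lemma A.6** (Lemma 3.1 in [10]). *Under Assumption 2.1, for every $R>0$,*
$$\mathbb E\sup_{|w|\le R}|L(w)-L_n(w)|\le O_{M,A,B,d,R}\Big(\sqrt{\frac{\log(n+1)}n}\Big).$$
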